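# A Prescribed Linear Rate at Nearly Quadratic Additive Cost in a Variable-Metric Proximal Point Method with Gaussian Right Side

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a maximal monotone mapping on $\mathbb R^n$, accessible through exact evaluations of one resolvent, and let the right side of $w\in T(z)$ carry Gaussian noise of size $\sigma$. Given a factor $\theta\le 1/2$, an accuracy $\varepsilon\le\sigma/3$ and a radius $R$, we construct a randomized variable-metric proximal method that reaches residual $\varepsilon$ whenever there is a solution with $|z+w|\le R$. Its expected number of evaluations is at most $\log(\sigma/\varepsilon)/\log(1/\theta)$ plus an additive term. That term is $\theta^{-2}n^2$ times a polylogarithm of $n$, $1/\theta$, $R/\sigma$ and $\log(\sigma/\varepsilon)$. The leading cost per digit is therefore independent of dimension and conditioning, and the noise may be exponentially small. No smoothness, strong monotonicity or algebraic structure is assumed. The proof rests on a quantitative differentiation theorem: at the solution, the resolvent is nearly affine in an adapted metric at most scales, and the expected number of times this metric must change is nearly linear in $n$.

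**Keywords:** *maximal monotone mappings, proximal point algorithm, variable metric, smoothed analysis, oracle complexity, quantitative differentiation*

## 1 Introduction

For a maximal monotone mapping $T:\mathbb R^n\rightrightarrows\mathbb R^n$, the proximal point algorithm [16] treats the problem
$$\text{given } w,\ \text{find } \bar z \text{ with } w\in T(\bar z) \tag{1.1}$$
through evaluations of a resolvent. We scale the proximal parameter to 1 and put $Q_0=I-(I+T)^{-1}$. This mapping is firmly nonexpansive,
$$\langle Q_0(x)-Q_0(x'),x-x'\rangle\ge |Q_0(x)-Q_0(x')|^2, \tag{1.2}$$
and every firmly nonexpansive mapping on $\mathbb R^n$ arises in this way. In the variable $x=z+w$, problem (1.1) reads $Q_0(x)=w$, and the algorithm reads $x^{k+1}=x^k-(Q_0(x^k)-w)$. We call $x$ an *$\varepsilon$-solution* if $|Q_0(x)-w|\le\varepsilon$. The point $z=(I+T)^{-1}(x)$ then has $\operatorname{dist}(w,T(z))\le\varepsilon$.

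Rockafellar [18] proved that the algorithm, even with a varying metric, converges linearly for almost every $w$ interior to the range of $T$. The rate is governed by the modulus of metric subregularity in the limiting metric. He pointed out that this leaves the typical size of the rate unknown. His theory also limits how much the metric may vary without saying how to choose it. This raises a question that joins the two themes of his paper: *for a typical right side, what rate can be obtained by adapting the metric, and at what cost?*

We show that the rate can be prescribed, and that the cost is additive. Let $w\sim N(w_0,\sigma^2I)$, with $w_0$ arbitrary and unknown to the method. For $0<\theta\le1/2$ and $0<\varepsilon\le\sigma/3$, Theorem 3.1 provides a randomized method that returns an $\varepsilon$-solution whenever $Q_0(x)=w$ has a solution of norm at most $R$. Its expected number of resolvent evaluations is at most
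$$\frac{\log(\sigma/\varepsilon)}{\log(1/\theta)}+\frac{Cn^2}{\theta^2}\log^9\!\Big(\frac{n\kappa\log(\sigma/\varepsilon)}{\theta}\Big),\qquad \kappa:=2+\frac{2R}{\sigma}, \tag{1.3}$$
with $C$ absolute. By Corollary 3.1, a budget of $k$ evaluations consequently gives, with probability $0.99$, the accuracy
$$\sigma\Big(\frac{Cn^2\log^{10}(n\kappa k)}{k}\Big)^{k/2} \tag{1.4}$$
as soon as the ratio in parentheses is at most $1/4$.

Three lines of earlier work should be compared with this.

Cutting-plane methods solve every instance with $O(n\log(R/\varepsilon))$ evaluations, as recalled in Section 3. In (1.3), the dimension no longer multiplies the number of digits.

Smoothed analysis in the sense of Spielman and Teng [20] has produced bounds of the form $\mathrm{poly}(n,1/\sigma)\log(1/\varepsilon)$ for first-order methods on matrix games [1]. There are related bounds for random linear programs [23]. Random quadratic perturbations are studied in [5], and random tilts of monotone mappings are used in [2] to find stationary points of stochastic problems. The bound (1.3) is a sum rather than a product, and it is polylogarithmic in $1/\sigma$.

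Burke and Qian [3] accelerated the proximal point algorithm by multiplying its residual by a matrix, and obtained superlinear convergence under differentiability hypotheses. Our basic iteration has their form. Mignot's theorem [13] supplies differentiability of $T^{-1}$ almost everywhere, but gives no scale at which it takes effect. Explicit superlinear rates resembling (1.4) are known for strongly convex minimization [19] and strongly monotone equations [11], under Lipschitz-type conditions on the Hessian or Jacobian. Here the randomness of $w$ replaces all of those hypotheses.

The main difficulty is that a monotone mapping can change its shape at any scale, and errors must be measured relative to a derivative that may be very badly conditioned. Section 2 charges each change of shape to the log-determinant of the symmetric part of an averaged Jacobian of $T^{-1}$, shifted to be positive-definite. Only $n\log\kappa$ is available to be spent. Square-summable control of affine approximation goes back to Dorronsoro [6], and was approached through the heat flow by Hytönen and Naor [10]. We need a version that adapts to the metric, for which we use Gaussian localization in the spirit of Eldan [7]. Section 3 turns the result into an algorithm.

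Our bounds count exact resolvent evaluations only. They improve on cutting planes at high accuracy, namely when the number of digits exceeds $n$ by a polylogarithmic factor. We do not claim that the exponents in the additive term are optimal.

**Standing notation.** We write $|x|_S^2=\langle x,Sx\rangle$ and $\operatorname{sym}A=(A+A^\top)/2$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letters $g,g',g_i,\dots$ denote fresh independent standard Gaussian vectors. Set
$$L=\log(\sigma/\varepsilon),\quad K=(C_0n\kappa L/\theta)^3,\quad p=1/K,\quad \Lambda=\log K,\quad \delta=\theta/\Lambda^2,$$
$$\rho_k=\sigma\theta^k,\qquad k_*=\lceil L/\log(1/\theta)\rceil\le 3L,\qquad \rho_*=p^5\rho_{k_*}.$$
Here $C_0$ is a sufficiently large absolute constant. In the proofs, $C$ denotes absolute constants that do not depend on $C_0$.

It is convenient to replace $Q_0$ by a surjective mapping. Let $\Pi$ be the projection onto the ball of radius $2R$ about $0$, and put
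$$Q(x)=Q_0(\Pi x)+\tfrac12(x-\Pi x)=\tfrac12\big(x-(I-2Q_0)(\Pi x)\big).$$
Evaluating $Q$ takes one resolvent evaluation. Since $I-2Q_0$ is nonexpansive, $Q$ is firmly nonexpansive. It is surjective by Brouwer's theorem, and
$$Q(x)=v\quad\Longrightarrow\quad |x-2v+2Q(0)|\le 2R. \tag{1.5}$$
If $Q_0(y)=w$ with $|y|\le R$, then
$$3R\,|Q(x)-w|\ge\langle Q(x)-w,\Pi x-y\rangle\ge\tfrac12\langle x-\Pi x,\Pi x-y\rangle\ge \tfrac R2|x-\Pi x|,$$
and therefore
$$|Q_0(\Pi x)-w|\le4|Q(x)-w|\quad\text{for all }x. \tag{1.6}$$
It thus suffices to solve $Q(x)=w$ to accuracy $\varepsilon/4$. Let $\Phi(v)$ be the element of least norm in $Q^{-1}(v)$, and put $\bar x=\Phi(w)$. The mapping $\Phi-I$ is monotone.

## 2 Affine approximation in an adapted metric

A *cell* is a nondegenerate Gaussian law $N(m,\Sigma)$. With it we associate
$$X=\mathbb E\,\Phi(m+\Sigma^{1/2}g),\qquad A=\nabla_mX=\mathbb E\big[\Phi(m+\Sigma^{1/2}g)\,g^\top\big]\Sigma^{-1/2},\qquad H=\operatorname{sym}A .$$
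Always $H\succeq I$. For the initial cell $N(w_0,\sigma^2I)$, (1.5) gives
$$\operatorname{tr}H\le n\kappa,\qquad \|A\|_F\le n\kappa,\qquad \log\det H\le n\log\kappa. \tag{2.1}$$
To *refine* a cell to a covariance $\Sigma'\preceq\Sigma$ is to draw $m'\sim N(m,\Sigma-\Sigma')$ and pass to $N(m',\Sigma')$. The old law is the average of the new ones, so $X$, $A$ and $H$ are martingales under refinement.

A cell $N(m,\rho^2G^{-1})$ is *normalized* by the changes of variables
$$v\mapsto\rho^{-1}G^{1/2}(v-m),\qquad x\mapsto\rho^{-1}G^{-1/2}x.$$
They preserve monotonicity and replace $A$ by $G^{-1/2}AG^{-1/2}$. In a normalized cell we keep the names $Q,\Phi,\bar x$ and realize $w$ as $W_1$, where $W_t$ is a Brownian motion with filtration $\mathcal F_t$. Let $X_t,A_t,H_t$ belong to the cell $N(W_t,(1-t)I)$, and write $t(s)=1-s^2$. Then $dX_t=A_t\,dW_t$ and $X_1=\bar x$.

The identity $\partial_j\partial_kX_i=\partial_jH_{ik}+\partial_kH_{ij}-\partial_iH_{jk}$, familiar from Korn's inequality, combines with Itô's isometry to give
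$$\mathbb E\|A_\tau-A_0\|_F^2\le9\,\mathbb E\|H_\tau-H_0\|_F^2 \tag{2.2}$$
for stopping times $\tau$ bounded away from 1.

We also use the following bounds (compare [14]). Let $M$ be a continuous vector martingale starting at $0$, with total quadratic variation at most $v$. Itô's formula gives $\mathbb E\cosh(\lambda|M|)\le e^{\lambda^2v/2}$ for all $\lambda$. Hence
$$\mathbb P\big(|M|>\sqrt{2v\Lambda}\big)\le2p,\qquad \mathbb E\,e^{|M|^2/(4v)}\le\sqrt2. \tag{2.3}$$
Finally, the total variation distance between $N(a,\Sigma)$ and $N(a',\Sigma)$ is at most $|a-a'|_{\Sigma^{-1}}$. Between $N(0,I)$ and $N(0,(1-\eta)I)$ it is at most $C\eta\sqrt n$.

The three lemmas below are stated in a normalized cell.

**Lemma 2.1** (crude control of fine scales)**.** *If $\operatorname{tr}H_0\le h$, $0<s\le1$ and $t=t(s)$, then*
$$\mathbb P\big(|\bar x-X_t-A_0(w-W_t)|>Khs\big)\le10p.$$

**Proof.** Let $\tau$ be the first time at which the nonnegative martingale $\operatorname{tr}H_u$ reaches $Kh$. Then $\mathbb P(\tau<1)\le p$. For $u<1$, (2.2) gives
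$$\mathbb E\|A_{u\wedge\tau}-A_0\|_F^2\le9\,\mathbb E(\operatorname{tr}H_{u\wedge\tau})^2\le9Kh^2 .$$
Off the event $\{\tau<1\}$, the vector in the statement equals $\int_t^1(A_{u\wedge\tau}-A_0)\,dW_u$. Its second moment is at most $9Kh^2s^2$, and Chebyshev's inequality finishes the proof. □

**Lemma 2.2** (good neighbors in every direction)**.** *Let $0<s\le p$ and $t=t(s)$. Let $f$ be a Borel mapping and $Z$ an $\mathcal F_t$-measurable vector with $\mathbb P(|f(w)-Z|>\eta)\le\beta$. Except with probability $40\beta+p$, for every unit vector $\nu$ there is $u$ with*
$$\langle u,\nu\rangle\ge s/2,\qquad |u|\le7\sqrt n\,s,\qquad |f(w+u)-f(w)|\le2\eta .$$

**Proof.** Let $w+u$ be the endpoint of a second, independent continuation of the Brownian motion from $W_t$. The third inequality fails with probability at most $2\beta$. So, outside a set of $w$ of probability $40\beta$, it fails with conditional probability at most $1/20$. Also $s|w|\le1/2$ except with probability $4ns^2\le p$.

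Given $w$, the vector $u$ has law $N(-s^2w,\,s^2(2-s^2)I)$. For the remaining $w$ and any $\nu$, the first inequality therefore has conditional probability at least $0.158$, and the second fails with conditional probability at most $1/16$. Since $0.158>1/16+1/20$, the three can hold together. □

The drift in the next proof is the device of Eldan, Mikulincer and Zhai [8].

**Lemma 2.3** (comparison with a Gaussian law)**.** *Let $0<s<1$. Let $\Delta_t$ be a progressively measurable matrix process that vanishes for $t>t(s)$ and satisfies $\|\Delta_t\|_F\le\beta$. Suppose*
$$|a|\le\frac1{2\Lambda},\qquad 0<V:=\beta^2\big(1+2\log(1/s)\big)\le\frac1{16\Lambda^2}.$$
*Then $Y=a+W_1+\int_0^1\Delta_t\,dW_t$ satisfies, for every Borel set $E$,*
$$\mathbb P(Y\in E)\le C(\mathbb P(g\in E)+p),\qquad \mathbb P(g\in E)\le C(\mathbb P(Y\in E)+p).$$

**Proof.** Put $Z_t=\int_0^t(1-u)^{-1}\Delta_u\,dW_u$ and $\alpha_t=a+Z_t$. Integration by parts gives $Y=W_1+\int_0^1\alpha_t\,dt$.

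The quadratic variation of $Z_t$ is at most $v_t=\beta^2/\max\{1-t,s^2\}$, and $\int_0^1v_t\,dt=V$. By (2.3) and Jensen's inequality with weights $v_t/V$, we have $\mathbb E\exp\big(\int|Z_t|^2dt/(4V)\big)\le\sqrt2$. Hence
$$\mathbb E\exp\Big(2\Lambda^2\int_0^1|\alpha_t|^2dt\Big)\le4.$$
By Girsanov's theorem, $Y$ is standard Gaussian under the density $\mathcal E=\exp(-\int\langle\alpha, dW\rangle-\frac12\int|\alpha|^2dt)$. The Cauchy–Schwarz inequality gives
$$\mathbb E\,\mathcal E^q\le\Big(\mathbb E\exp\big((2q^2-q){\textstyle\int}|\alpha|^2dt\big)\Big)^{1/2}\le2\qquad\text{for } q=\Lambda \text{ and } q=1-\Lambda.$$
Thus $\mathbb E[\mathcal E;\,\mathcal E>e]$ and $\mathbb P(\mathcal E<1/e)$ are both at most $2ep$, which gives the two assertions. □

The cutting-plane subroutine will need an error bound. A crude one suffices, because only its logarithm will be paid for.

**Proposition 2.1** (a crude error bound)**.** *In the original coordinates, except with probability $CL\Lambda p$,*
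$$|x-\bar x|\le K^2\max\{|Q(x)-w|,\rho_*\}\quad\text{for all }x. \tag{2.4}$$

**Proof.** If the maximum in (2.4) is at least $p\sigma/4$, the inequality follows from (1.5).

Otherwise normalize the initial cell and fix $s\le p$. By Lemma 2.1 and (2.1), $|\bar x-X_{t(s)}|\le\eta:=2Kn\kappa s$ except with probability $11p$. Apply Lemma 2.2 to $f=\Phi$. Suppose $d=Q(x)-w$ has $|d|\le s/4$, and choose $u$ for the direction of $x-\bar x$. Monotonicity gives
$$\tfrac s4|x-\bar x|\le\langle x-\bar x,u-d\rangle\le\langle\Phi(w+u)-\bar x,u-d\rangle\le16\sqrt n\,\eta s .$$
Thus $|x-\bar x|\le128n^{3/2}\kappa Ks\le K^2s/8$. Take the union over the at most $CL\Lambda$ values $s=2^{-j}p$ with $\sigma s\ge4\rho_*$. □

The martingales above describe $\Phi$ near a random right side, whereas an algorithm can only evaluate $Q$. The next result passes from one to the other with no loss of a power of $n$. Put $\gamma=\delta/(24\sqrt\Lambda)$.

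**Proposition 2.2** (a stable Jacobian makes $Q$ nearly affine)**.** *In a normalized cell, let $B$ be a matrix with $\operatorname{sym}B=I$. Define*
$$F(x)=x-BQ(x),\qquad \tau=\inf\{t:\|A_t-B\|_F>2\gamma\},\qquad b(s)=\mathbb P(\tau\le t(s)),$$
*and let $s_0=p^9$. Let $\xi$ be either $0$ or an independent centered Gaussian vector with covariance $\succeq s_0^2I$ and $\mathbb E|\xi|\le p$. Then*
$$\mathbb P\big(|F(\bar x+B\xi+s_0Bg)-F(\bar x+B\xi)|>\delta s_0\big)\le C\big(b(p^{13})+p\big).$$

**Proof.** Put $r=\delta/6=4\gamma\sqrt\Lambda$ and $M_t=X_t-BW_t$. Then $dM_t=(A_t-B)\,dW_t$, $M_0=X_0$ and $M_1=F(\bar x)$. Since $B-I$ is skew, $|Bd|=|B^\top d|\ge|d|$ for all $d$. The choice of $C_0$ makes $np/\gamma$ as small as we wish. Define
$$Y^s=w+B^{-1}(M_{t(s)\wedge\tau}-M_0).$$
Lemma 2.3 applies to $Y^s-a$ whenever $p^{10}\le s<1$ and $|a|\le r$.

*Step 1. For $0<s\le1$,*
$$\mathbb P\big(|M_1-M_{t(s)}|>rs\big)\le b(p^2s)+Cp. \tag{2.5}$$
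Let $t'=t(p^2s)$, and work on $\{\tau>t'\}$. By (2.3) for the stopped martingale, $|M_{t'}-M_{t(s)}|\le2\gamma s\sqrt{2\Lambda}$ except with probability $2p$. Next,
$$M_1-M_{t'}=[\bar x-X_{t'}-A_{t'}(w-W_{t'})]+(A_{t'}-B)(w-W_{t'}).$$
Apply Lemma 2.1 in the cell at time $t'$, with $h=2n$, to the bracket, and Chebyshev's inequality to the last term. Except with probability $Cp$, this gives $|M_1-M_{t'}|\le3nKp^2s\le\gamma s$. Adding the two bounds proves (2.5).

*Step 2. For every fixed $a$ with $|a|\le r$,*
$$\mathbb P\big(|F(X_0+B(a+g))-M_0|>2r\big)\le C\big(b(p^3)+p\big). \tag{2.6}$$
Take $t=t(p)$. By (2.5), Lemma 2.2 applies with $f(v)=\Phi(v)-Bv$, $Z=M_t$ and $\eta=rp$. Except with probability $C(b(p^3)+p)$, its conclusion holds together with
$$\tau>t,\qquad |M_t-M_0|\le r,\qquad |M_1-M_t|\le rp.$$
On this event put $x=X_0+BY^p=M_t+Bw$ and $d=Q(x)-w$. Choose $u$ for the direction of $B^\top d$. Then $\Phi(w+u)-x=Bu+e$ with $|e|\le3rp\le p/4$. Monotonicity says that $\langle Bu+e,u-d\rangle\ge0$, so
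$$\tfrac p2|Bd|\le\langle u,B^\top d\rangle\le|u|^2+\tfrac p4\big(|u|+|Bd|\big).$$
Hence $|Bd|\le203np\le r$. As $F(x)=M_t-Bd$, we obtain $|F(X_0+BY^p)-M_0|\le2r$. Lemma 2.3 for $Y^p-a$ now gives (2.6).

*Step 3. For $0<s\le p^2$,*
$$\mathbb P\big(|F(\bar x+\sqrt2\,sBg)-F(\bar x)|>3rs\big)\le C\big(b(p^3s)+p\big). \tag{2.7}$$
Take $t=t(s)$ and $u=W_t-w+sg'$. Then
$$\bar x+Bu=X_t+sB(a+g'),\qquad a=s^{-1}B^{-1}(M_1-M_t),$$
and $g'$ is independent of the Brownian path. Outside the event in (2.5) we have $|a|\le r$. Apply (2.6) in the cell at time $t$. The conditional exit probability that occurs there has mean at most $b(p^3s)$. So, except with probability $C(b(p^3s)+p)$,
$$|F(\bar x+Bu)-F(\bar x)|\le|F(\bar x+Bu)-M_t|+|M_t-M_1|\le3rs.$$
Given $w$, the law of $u$ is $N(-s^2w,\,s^2(2-s^2)I)$. The pairs $(w,u)$ and $(w,\sqrt2\,sg)$ are therefore within $Cs\sqrt n\le p$ in total variation. This proves (2.7). Taking $s=s_0/\sqrt2$ settles the case $\xi=0$.

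*Step 4. The Gaussian case.* Write $b=b(p^{13})$ and $y=B^{-1}(\bar x-X_0)=w+B^{-1}(M_1-M_0)$. By (2.5), $|y-Y^{ps_0}|\le ps_0$ except with probability $C(b+p)$. Thus $y+\xi$ and $Y^{ps_0}+\xi$ are within $C(b+p)$ in total variation. Also $g+\xi$ and $g$ are within $p$. Lemma 2.3 then shows that, for all Borel $E$,
$$\mathbb P(y+\xi\in E)\le C(\mathbb P(g\in E)+b+p),\qquad \mathbb P(g\in E)\le C(\mathbb P(y+\xi\in E)+b+p).$$
The vector $s_0g'$ is itself an admissible $\xi$. Consequently
$$\mathbb E\,h(y+\xi)\le C\big(\mathbb E\,h(y+s_0g')+b+p\big)$$
for Borel functions $0\le h\le1$, and it suffices to treat $\xi=s_0g'$. That case follows by comparing both $F(\bar x+s_0B(g'+g))$ and $F(\bar x+s_0Bg')$ with $F(\bar x)$ through (2.7). □

We return to the original coordinates. Suppose that $w$ is fixed and that a matrix $D_k$ is given, with $S_k=\operatorname{sym}D_k$ positive-definite. Call a pair $(c,\zeta)$ *$k$-bad* if
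$$|Q(c+\zeta)-Q(c)-D_k\zeta|_{S_k^{-1}}>\delta\rho_k .$$
For independent $\zeta\sim N(0,\rho_k^2S_k^{-1})$ and $\xi\sim N(0,K^{14}\rho_k^2I)$, define
$$\varphi_k=\mathbb P_\zeta\big((\bar x,\zeta)\text{ is $k$-bad}\big),\qquad \chi_k=\mathbb P_{\xi,\zeta}\big((\bar x+\xi,\zeta)\text{ is $k$-bad}\big).$$
The first number will govern the use of a known metric, and the second the discovery of an unknown one.

**Theorem 2.1** (few changes of metric suffice)**.** *For $w\sim N(w_0,\sigma^2I)$, there are random matrices $D_k$, $0\le k<k_*$, defined jointly with $w$, such that $p^{10}I\preceq S_k\preceq I$ and*
$$\mathbb E\Big[\#\{k:D_{k+1}\ne D_k\}+\sum_{k<k_*}(\varphi_k+\chi_k)\Big]\le C\theta^{-2}n\Lambda^7 .$$

**Proof.** We generate $w$ by refining cells of the form $N(m,\rho^2G^{-1})$ with $I\preceq G\preceq K^2I$. We call $\rho$ the *scale*, and start from $m=w_0$, $\rho=\sigma$, $G=I$. The refinement proceeds in *epochs*, each with three stages.

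(a) If the current cell has $\operatorname{tr}H>K^2$, abandon the refinement. Otherwise let the new $G$ be the current $H$, and refine to covariance $(p\rho)^2G^{-1}$. This is permitted, since that matrix is $\preceq p^2\rho^2I$, which is below the old covariance. A hat will denote multiplication by $G^{-1/2}$ on both sides.

(b) If now $\|\hat H-I\|_F>\gamma$, the epoch ends. Otherwise put $B=G+(A-H)$, so that $\operatorname{sym}\hat B=I$ and $\|\hat A-\hat B\|_F\le\gamma$.

(c) Decrease the scale continuously, keeping $G$ and $B$ fixed. The epoch ends at the exit time of $\hat A$ from the set $\|\hat A-\hat B\|_F\le2\gamma$.

The procedure stops when it is abandoned or when the scale is at most $\rho_*$. Then $w$ is drawn from the last cell. At every stage the conditional law of $w$ is the current cell, and in particular $w\sim N(w_0,\sigma^2I)$. There are never more than $CL$ epochs. By the maximal inequality and (2.1), abandonment has probability at most $p$.

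*The number of epochs.* Condition on the start of an epoch, and let $\hat H'$ be the value of $\hat H$ when the epoch ends or the procedure stops. Since $\mathbb E\hat H'=I$, the expected decrease of $\log\det H$ is
$$\mathbb E\big[\operatorname{tr}\hat H'-n-\log\det\hat H'\big]\ge\tfrac14\,\mathbb E\min\{1,\|\hat H'-I\|_F^2\}. \tag{2.8}$$
If the epoch ends in (b), the minimum is at least $\gamma^2$. During (c) we have $\|\hat H-I\|_F\le2\gamma\le1$, and an exit requires $\hat A$ to move by at least $\gamma$. By (2.2) and the orthogonality of martingale increments, conditionally on entering (c),
$$\mathbb E\|\hat H'-I\|_F^2\ge\tfrac19\gamma^2\,\mathbb P(\text{exit}).$$
So the right side of (2.8) is at least $\gamma^2/36$ times the probability that the epoch ends by (b) or (c). But $\log\det H$ starts at no more than $n\log\kappa$ and stays nonnegative. The number $\mathcal N$ of epochs therefore satisfies
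$$\mathbb E\,\mathcal N\le1+36\gamma^{-2}n\log\kappa\le C\theta^{-2}n\Lambda^6. \tag{2.9}$$

*The size of $B$.* Consider a cell $N(m,\rho^2G^{-1})$ reached in (a), with $\rho\ge\rho_*$. Except with probability $p$, it has $|w-m|\le K\rho$. If (2.4) holds as well, then
$$\|A\|\le\rho^{-1}\|G\|^{1/2}\Big(\mathbb E_g|\Phi(m+\rho G^{-1/2}g)-\bar x|^2\Big)^{1/2}\le3K^4 .$$
Thus, except with probability $CL\Lambda p\le1/L$, there is no abandonment and all such epochs have $\|B\|\le K^5$.

*The matrices $D_k$.* Call $k$ *regular* if the scale $K^9\rho_k$ is reached in stage (c) of an epoch, strictly before the exit, and that epoch has $\|B\|\le K^5$. Put $D_k=B^{-1}$ for regular $k$, and $D_k=I$ otherwise.

Each stage (a) skips a factor $K$ in scale, hence at most $C\Lambda$ indices. At most $C\Lambda$ indices have $K^9\rho_k>\sigma$. Since $k_*\le 3L$, the expected numbers of irregular indices and of changes of $D_k$ are both at most $C\Lambda(1+\mathbb E\,\mathcal N)$.

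For regular $k$ we have
$$S_k=D_k^\top GD_k=D_kGD_k^\top. \tag{2.10}$$
Together with $G\succeq I$, $\|D_k\|\le1$ and $\|B\|\le K^5$, this gives $p^{10}I\preceq S_k\preceq I$.

*The probabilities $\varphi_k$ and $\chi_k$.* Condition on the history up to scale $\rho=K^9\rho_k$, which determines whether $k$ is regular. If it is, normalize that cell and apply Proposition 2.2 with $\hat B$.

A normalized displacement $\hat By$ is the displacement $\rho BG^{-1/2}y$ in the original coordinates. By (2.10), its $S_k$-norm is $\rho|y|$. So $y=s_0g$ produces the vector $\zeta$ in the definition of $\varphi_k$. The vector $\xi$ in the definition of $\chi_k$ corresponds to a $y$ with covariance between $K^4s_0^2I$ and $p^4I$, which is admissible. Again by (2.10), the normalized increment of $F$ has norm
$$\rho^{-1}|Q(c+\zeta)-Q(c)-D_k\zeta|_{S_k^{-1}}.$$
Hence $\varphi_k+\chi_k$ has conditional mean at most $C(b_k+p)$, where $b_k$ is the conditional probability that the current epoch exits at a scale in $[p^4\rho_k,K^9\rho_k]$.

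Any one exit scale lies in at most $C\Lambda$ of these intervals. The sum of the $b_k$ over regular $k$ thus has mean at most $C\Lambda\,\mathbb E\,\mathcal N$. For irregular $k$ we use $\varphi_k+\chi_k\le2$. The theorem now follows from (2.9). □

## 3 Global complexity results

The algorithm receives $w,\sigma,R,\varepsilon,\theta$ and evaluates $Q$. It does not see the cells or the matrices $D_k$. It has two subroutines.

**Cutting planes.** Suppose a solution $x^*$ of $Q(x)=w$ lies within distance $d$ of a known center, and let $\eta>0$. Start from the ball of radius $d+\eta$ about that center. Evaluate $Q$ at the center of gravity $x$ of the current body. Stop if $|Q(x)-w|\le\eta$, and otherwise keep the part of the body where $\langle Q(x)-w,\,x-\cdot\,\rangle\ge0$.

By firm nonexpansiveness, the ball of radius $\eta$ about $x^*$ is never cut. By Grünbaum's inequality [9], each cut retains at most a fraction $1-1/e$ of the volume. The method therefore succeeds within
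$$3n\log(1+d/\eta)+1 \tag{3.1}$$
evaluations. By (1.5), the center $x^{\rm in}=2w-2Q(0)$ with $d=2R$ is always valid.

**LOCATE$(\eta)$.** Let $x^\circ$ be the point with the smallest residual $\eta^\circ=|Q(x^\circ)-w|$ evaluated so far. If $\eta^\circ\le\eta$, return $x^\circ$. Otherwise run cutting planes with center $x^\circ$ and $d=K^2\eta^\circ$, and return the point found. If the allowance (3.1) runs out, *fall back*: run cutting planes from $x^{\rm in}$ with $d=2R$ and tolerance $\varepsilon/4$, output the image under $\Pi$ of the result, and stop the entire algorithm.

**FIT$(\hat x,\rho)$.** Let $J=\lceil8\Lambda\rceil$ and $m=\lceil C_1(n+\Lambda)\rceil$, with $C_1$ a large absolute constant. Starting from $G_0=I$, do the following for $j=0,\dots,J$. For $i=1,\dots,m$ compute
$$c_i=\hat x+K^7\rho g_i',\qquad y_i=\rho^{-1}G_j^{-1/2}\big[Q(c_i+\rho G_j^{-1/2}g_i)-Q(c_i)\big].$$
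Choose a matrix $\hat E$ minimizing $\sum_i|y_i-\hat Eg_i|$, and put
$$\hat D=G_j^{1/2}\hat EG_j^{1/2},\qquad G_{j+1}=\operatorname{sym}\hat D+\tfrac18G_j .$$
Return the last $\hat D$. If some $G_{j+1}$ or the last $\operatorname{sym}\hat D$ is not positive-definite, return $I$ instead.

The regression tolerates outliers in the manner of [4]. Refining a metric through a shrinking overestimate is an idea from randomized linear algebra [12].

**Algorithm.** Evaluate $Q$ at $0$ and at $x^{\rm in}$. For $k=0,\dots,k_*-1$:

1. *Repair.* If $k=0$ or the last test failed, put $\hat x=\mathrm{LOCATE}(p^3\rho_k)$ and $\hat D=\mathrm{FIT}(\hat x,\rho_k)$.
2. *Step.* Put
$$x^k=\hat x+\rho_k(\operatorname{sym}\hat D)^{-1/2}g,\qquad \hat x\leftarrow x^k-\hat D^{-1}\big(Q(x^k)-w\big). \tag{3.2}$$
3. *Test.* Check whether $|Q(x^k)-w|\le K^6\rho_k$.

Finally output $\Pi(\mathrm{LOCATE}(\varepsilon/4))$.

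Each step (3.2) takes one resolvent evaluation. With $\hat D=I$ and no noise, it is the proximal point iteration.

**Lemma 3.1** (finding the metric)**.** *Fix $w$ and $D_k$ with $p^{10}I\preceq S_k\preceq I$, and suppose $|\hat x-\bar x|\le\rho_k$. Except with probability $C(\chi_k+p)$, the output of $\mathrm{FIT}(\hat x,\rho_k)$ satisfies*
$$\|S_k^{-1/2}(\hat D-D_k)S_k^{-1/2}\|_F\le28\delta. \tag{3.3}$$

**Proof.** Drop the index $k$. We may assume $\chi\le1/1000$. Condition on the rounds before round $j$, and suppose $S\preceq G_j$. Put $E=G_j^{-1/2}DG_j^{-1/2}$, and call $i$ an *outlier* if $|y_i-Eg_i|>2\delta$.

Let $h=\rho G_j^{-1/2}g_i$. Take an independent $\omega\sim N(0,\rho^2(S^{-1}-\frac14G_j^{-1}))$ and put $\zeta^\pm=\omega\pm h/2$. Both vectors have law $N(0,\rho^2S^{-1})$, and
$$c_i+\zeta^+=(c_i+h)+\zeta^-.$$
If neither $(c_i,\zeta^+)$ nor $(c_i+h,\zeta^-)$ is bad, subtraction gives $|Q(c_i+h)-Q(c_i)-Dh|_{S^{-1}}\le2\delta\rho$. Since $G_j^{-1}\preceq S^{-1}$, the index $i$ is then not an outlier.

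Each of the two pairs is within $(1+\sqrt nK^5)/K^7\le p$ in total variation of the pair defining $\chi$. So $i$ is an outlier with probability at most $2\chi+2p\le1/200$. By Hoeffding's inequality, there are at most $m/100$ outliers, except with probability $p^2$.

For $C_1$ large, standard Gaussian estimates ([15, Lemma 2.1] and [22, Corollary 5.35]) give, except with probability $p^2$,
$$\sum_i|\langle a,g_i\rangle|\ge0.7m|a|,\qquad \sum_i\langle a,g_i\rangle^2\le4m|a|^2\qquad\text{for all }a.$$
For any matrix $M$, apply the first inequality to $a=M^\top g$ and average over $g$. Since $\mathbb E|M^\top g|\ge\sqrt{2/\pi}\,\|M\|_F$, this yields $\sum_i|Mg_i|\ge0.7m\|M\|_F$. By the second inequality and Cauchy–Schwarz, the outliers contribute at most $0.2m\|M\|_F$ to this sum. For $M=\hat E-E$, the optimality of $\hat E$ gives
$$0\ge\sum_{\text{non-outliers}}(|Mg_i|-4\delta)-\sum_{\text{outliers}}|Mg_i|\ge0.3m\|M\|_F-4m\delta .$$
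Hence $\|\hat E-E\|_F\le14\delta\le1/8$, and so
$$S\preceq G_{j+1}\preceq S+\tfrac14G_j.$$
All rounds succeed except with probability $2(J+1)p^2\le p$. In that case $G_J\preceq\frac43S+4^{-J}I\preceq2S$, and the last round gives (3.3). □

**Theorem 3.1** (a prescribed rate at additive cost)**.** *Let $T$ be maximal monotone on $\mathbb R^n$, and let $w\sim N(w_0,\sigma^2I)$ with $\sigma>0$. Let $R>0$, $0<\theta\le1/2$ and $0<\varepsilon\le\sigma/3$.*

*(a) The algorithm always stops. Its output is an $\varepsilon$-solution whenever (1.1) has a solution with $|\bar z+w|\le R$.*

*(b) It performs at most $\lceil\log(\sigma/\varepsilon)/\log(1/\theta)\rceil$ steps (3.2).*

*(c) In expectation over $w$ and its own randomness, it performs at most $C\theta^{-2}n\Lambda^7$ repairs, and at most $C\theta^{-2}n^2\Lambda^9$ resolvent evaluations outside the steps (3.2).*

*In particular, (1.3) holds.*

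**Proof.** Part (a) follows from (3.1) and (1.6), and (b) holds by construction.

*The cost of a repair.* At the start of iteration $k$, and at the end for $k=k_*$, the smallest residual seen is at most $K^7\rho_k$. For $k=0$ this holds because $x^{\rm in}$ has residual at most $2R$. For $k\ge1$, either iteration $k-1$ began with a repair or iteration $k-2$ passed its test, and $\theta^{-2}\le K$.

By (3.1), each call of LOCATE thus costs at most $Cn\Lambda$ evaluations, apart from a fallback. Each call of FIT costs at most $2m(J+1)\le Cn\Lambda^2$.

A fallback costs at most $Cn(L+\Lambda)$, and it cannot occur when (2.4) holds. By Proposition 2.1, (2.4) fails with probability at most $1/L$. That event therefore contributes at most $C$ to the expected number of repairs and at most $Cn\Lambda^2$ to the expected number of evaluations.

*Good states.* Fix $w$ satisfying (2.4), together with the matrices of Theorem 2.1, taken independently of the algorithm's randomness. Call $(\hat x,\hat D)$ *good at $k$* if (3.3) holds and
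$$|\hat x-\bar x|_{S_k}\le\frac{\rho_k}{2\Lambda}.$$
In a repair at $k$, (2.4) gives $|\hat x-\bar x|\le p\rho_k$. By Lemma 3.1, the repair produces a good state except with probability $C(\chi_k+p)$.

Consider a step from a good state, and drop the index $k$ from $D$, $S$ and $\rho$. Put $\zeta=x^k-\bar x$. Then $S^{1/2}\zeta/\rho\sim N(a,\Gamma)$, where $|a|\le1/(2\Lambda)$ and $\|\Gamma-I\|_F\le C\delta$. This is the law of $a+W_1+\Delta W_{1/2}$ for $\Delta=(2\Gamma-I)^{1/2}-I$, and $\|\Delta\|_F\le C\delta$. So Lemma 2.3 compares the law of $\zeta$ with $N(0,\rho^2S^{-1})$.

Let $e=Q(x^k)-w-D\zeta$. Except with probability $C(\varphi_k+p)$, we obtain
$$|e|_{S^{-1}}\le\delta\rho,\qquad |(\hat D-D)\zeta|_{S^{-1}}\le28\delta\sqrt{2\Lambda}\,\rho,\qquad |\zeta|\le K^6\rho .$$
These come from the definition of $\varphi_k$, from (2.3), and from Chebyshev's inequality, respectively.

The third bound makes the test pass, since $Q$ is nonexpansive. The new estimate satisfies
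$$\hat x-\bar x=\hat D^{-1}\big[(\hat D-D)\zeta-e\big].$$
Because $\operatorname{sym}\hat D\succeq S/2$, we have $|\hat D^{-1}v|_S\le2|v|_{S^{-1}}$ for all $v$. Hence
$$|\hat x-\bar x|_S\le82\sqrt\Lambda\,\delta\rho\le\frac{\theta\rho}{2\Lambda}. \tag{3.4}$$
The state is therefore good at $k+1$, provided $D_{k+1}=D_k$.

*The number of repairs.* Say that a *fault* occurs at $k$ in any of three cases:

- a repair at $k$ does not produce a good state;
- a step at $k$ from a good state violates the test or (3.4);
- $D_{k+1}\ne D_k$.

If consecutive repairs occur at $k<k'$, there must be a fault at one of $k,\dots,k'-1$. So the conditional expectation of the number of repairs is at most
$$1+\#\{k:D_{k+1}\ne D_k\}+C\sum_{k<k_*}(\varphi_k+\chi_k+p).$$
By Theorem 2.1, this has mean at most $C\theta^{-2}n\Lambda^7$. Multiplying by the cost of a repair proves (c). □

**Corollary 3.1** (an explicit superlinear bound)**.** *Let $T,w,R$ be as in Theorem 3.1, and let $k\ge2$ and $0<\beta<1$. There is an absolute constant $C_2$ with the following property. If*
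$$q:=\frac{C_2\,n^2\log^{10}(n\kappa k)}{\beta k}\le\frac14,$$
*then $\theta$ and $\varepsilon\le\sigma q^{k/2}$ can be chosen so that the algorithm stops within $k$ evaluations with probability at least $1-\beta$.*

**Proof.** Put $\ell=\log(n\kappa k)$, $\theta=(q/e)^{1/2}$ and $\varepsilon=\sigma\theta^{k-k/\ell}$. Then $\theta\ge k^{-1/2}$, so $\theta^{-k/\ell}\le e^{k/2}$ and $\varepsilon\le\sigma q^{k/2}$. Also $L\le k^2$, so $\Lambda$ is at most an absolute multiple of $\ell$.

There are at most $k-k/\ell+1$ steps. Let $N'$ be the number of other evaluations. For $C_2$ large, Theorem 3.1 gives $\mathbb E(N'+1)\le\beta k/\ell$, and Markov's inequality finishes the proof. □

**Example 3.1** (linkage problems)**.** *Let $M$ be maximal monotone on $\mathbb R^n$, and let $\mathcal S$ be a subspace. Write $w=w_1+w_2$ with $w_1\in\mathcal S$ and $w_2\in\mathcal S^\perp$. Theorem 3.1 applies to the problem of finding*
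$$u\in\mathcal S+w_2,\qquad y\in\mathcal S^\perp+w_1,\qquad y\in M(u),$$
*with $w$ Gaussian and $R$ a bound on $|u+y|$. Each evaluation is one subproblem of progressive decoupling [17], always with the same proximal parameter.*

**Detail.** Take for $T$ Spingarn's partial inverse [21] of $M$. Its graph consists of the pairs $(P_{\mathcal S}u+P_{\mathcal S^\perp}y,\ P_{\mathcal S}y+P_{\mathcal S^\perp}u)$ with $y\in M(u)$. Its resolvent at $x$ is read off from $u=(I+M)^{-1}(x)$ and $y=x-u$. The matrix $\hat D$ acts outside this subproblem, so any block structure of $M$ is retained. □

**Example 3.2** (smooth convex minimization)**.** *Let $f$ be convex on $\mathbb R^n$ with a 1-Lipschitz gradient, and let $w\sim N(w_0,\sigma^2I)$. Whenever $f-\langle w,\cdot\rangle$ has a minimizer of norm at most $R$, the algorithm finds $x$ with $|\nabla f(x)-w|\le\varepsilon$. The bounds (1.3) and (1.4) count gradient evaluations, with no assumption on second derivatives.*

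**Detail.** By the Baillon–Haddad theorem, $Q_0=\nabla f$ satisfies (1.2). □

The last example shows that neither the randomness of $w$ nor the dependence on $\kappa$ can be removed.

**Example 3.3** (the leading digits must be paid for)**.** *Let $n=1$, $R=1$, $w_0=0$ and $\sigma,\varepsilon\le5^{-N-2}$, where $\sigma=0$ is allowed. For every randomized method with the guarantee of Theorem 3.1(a), some $T$ forces at least $0.99(N/2-1)$ evaluations in expectation.*

**Detail.** Let $I_0=[-1,1]$. For $i<N$, let a fair coin select $I_{i+1}$ as the second or the fourth fifth of $I_i$. Give $Q_0$ the values $-5^{-i-1}$ and $5^{-i-1}$ at the left and right endpoints of $I_i$, for $0\le i\le N$. Interpolate linearly and extend by constants. Then $Q_0$ is nondecreasing and 1-Lipschitz, hence firmly nonexpansive.

With probability at least $0.99$ we have $|w|+\varepsilon<5^{-N-1}$. Then a solution exists, and all $\varepsilon$-solutions lie in $I_N$.

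The value of $Q_0$ outside $I_i$ depends only on the first $i$ coins. Answer a query $x$ by revealing coins until $x\notin I_i$ or none remain. Each new coin ends this process with probability at least $1/2$, so a query reveals at most two new coins on average. If the output is counted as one more query, all $N$ coins must be revealed. This gives the bound on average over the coins, and hence for some choice of them. □
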